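\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{hypo}[theo]{Hypotheses}

\DeclareMathOperator{\diverg}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\cut}{cut}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\dist}{\mathbf d}
\newcommand{\nn}{\mathbf n}
\newcommand{\KK}{\mathsf K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
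\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\alph*)}}

\begin{document}

\title[Minimal-time mean field games with local congestion]{Regular equilibria of first-order minimal-time mean field games with local congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimal-time mean field game in which the speed limit is a decreasing function $g(\rho)=G(\rho^\alpha)$ of the pointwise density, with neither averaging nor diffusion. This game never satisfies Lions' monotonicity condition. We show that, where the density is positive, its MFG system is symmetric hyperbolic, the role of time being played by a small perturbation of the arrival time of the agents.

Our global results concern crowds supported away from the exit and from its cut locus. They assume a curvature condition, which holds for uniformly convex rooms if $\alpha>2$ and for uniformly convex targets in the plane if $\alpha<2$. We prove, with no smallness assumption, that an equilibrium with a regular density which is not supercritical at the exit is the only regular equilibrium; in convex rooms the condition at the exit is automatic. We also prove existence and stability of regular equilibria for small smooth data, and near every smooth equilibrium that is subcritical at the exit. Without the curvature condition, we obtain existence and uniqueness of classical solutions, locally in the arrival time, for all smooth data that are positive and subcritical at the exit.
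\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs), which originate in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e, and Caines \cite{HMC}, describe Nash equilibria among a continuum of agents. Motivated by crowd motion, Mazanti and Santambrogio \cite{MS} introduced a game in which every agent tries to leave a domain $\Omega\subset\R^d$ as early as possible, under a speed limit that depends on an average of the surrounding density. They proved that Lagrangian equilibria exist and solve a system of partial differential equations. This nonlocal theory was developed further in \cite{DwM,SM}.

The goal of this paper is to study the \emph{local} game, in which the speed limit at $(t,x)$ is $g(\rho(t,x))$ for a decreasing function $g$. The density $\rho$ and the value function $\varphi$ should then solve
\begin{equation}\label{MFG}
\left\{
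\begin{aligned}
&\partial_t\rho-\diverg\Bigl(\rho\,g(\rho)\frac{\nabla\varphi}{|\nabla\varphi|}\Bigr)=0,&\qquad&\rho(0,\cdot)=\rho_0,\\
&-\partial_t\varphi+g(\rho)|\nabla\varphi|=1,&&\varphi=0\ \text{ on }\R_+\times\partial\Omega .
\end{aligned}
\right.
\end{equation}
This is the counterpart of Hughes' model \cite{Hughes} for agents who anticipate the motion of the crowd, and systems of this kind are solved numerically in traffic assignment \cite{Du}. Ducasse, Mazanti, and Santambrogio \cite{DMS} present the local game as the one that should ideally be studied, and point out that no general result is available for it. They prove existence after adding diffusion, and leave uniqueness open; see \cite{GM} for a related viscous model.

The theory of first-order MFGs with local couplings \cite{CG,Munoz,GU} and that of MFGs with congestion \cite{AP} are built around monotonicity. For a Hamiltonian $h(\rho,p)$, Lions' form of this condition is
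\[
\begin{pmatrix}-2h_\rho/\rho&h_{\rho p}^{T}\\ h_{\rho p}&2h_{pp}\end{pmatrix}\ge0,
\]
and its strict version makes the first-order system elliptic in space-time \cite{Munoz}. For $h=g(\rho)|p|$ it fails wherever $g'\neq0$, since $h_{pp}p=0$ and $h_{\rho p}\cdot p\neq0$. A direct fixed point argument is not available either, even for small data, because passing from $\rho$ to $\varphi$ and back loses two derivatives.

We replace monotonicity by causality. Agents anticipate the future, but in a classical solution they are affected only by those who leave before them. More precisely, \eqref{MFG} is a symmetric system for the density and the direction of motion, which is hyperbolic with respect to $u-\delta t$, where $u=t+\varphi$ is the arrival time and $\delta>0$ is small. In this evolution, the initial condition and the condition at the exit both become dissipative \emph{boundary} conditions, provided that the flux $f(\rho)=\rho g(\rho)$ satisfies $f'(\rho)\ge0$ at the exit.

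This structure degenerates in vacuum, which is always present when a compactly supported crowd is evacuated. To treat vacuum, we write $g(\rho)=G(\rho^\alpha)$ with $G'<0$ and assume an inequality between $\alpha$ and the curvatures of $\Omega$, Hypothesis \ref{Hypo}\ref{HypoCurv}. It holds in every uniformly convex room when $\alpha>2$, which includes the speed law of \cite[Section 7.1]{MS}. It also holds for $g(\rho)=1-\rho$ when agents in the plane move towards uniformly convex targets. Our main results, in dimension $d\ge2$, are the following.
\begin{enumerate}[label=(\roman*)]
\item Under this hypothesis, and for $\rho_0$ compactly supported away from $\partial\Omega$ and from its cut locus, Theorem \ref{TheoUnique} states that an equilibrium with a regular density and with $f'(\rho)\ge0$ at the exit is the only regular equilibrium. No smallness is required, and nothing is assumed on the value function. In particular, in a uniformly convex room with $\alpha>2$, such a crowd has at most one equilibrium with a $C^2$ density.
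\item In the same setting, Theorem \ref{TheoExist} gives existence and stability of a regular equilibrium when $\rho_0^{\alpha/2}$ is small in a Sobolev norm, and more generally near every smooth equilibrium with $f'(\rho)>0$ at the exit.
\item Without the curvature hypothesis, Theorem \ref{TheoCausal} proves the causality principle for classical solutions with positive density and $f'(\rho)\ge0$ at the exit. Theorem \ref{TheoLocal} gives existence and uniqueness, for small arrival times, for every smooth $\rho_0$ with $\rho_0>0$ and $f'(\rho_0)>0$ on $\partial\Omega$.
\end{enumerate}
To our knowledge, these are the first results on uniqueness, and on existence of classical solutions without symmetry, for \eqref{MFG} in dimension $d\ge2$. Some restriction on the data is necessary in (ii), as Section \ref{SecExamples} shows. We make no claim on uniqueness among irregular equilibria, and (i) and (ii) do not cover planar convex rooms with $\alpha\le2$.

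Several ideas come from other fields. Ordering agents by their arrival time is standard for dynamic equilibria on queueing networks \cite{KS}. Our system for the density and the direction resembles that of Degond and Motsch \cite{DegM}, with the opposite sign of the pressure. The unknown $\rho^{\alpha/2}$ is borrowed from gas dynamics \cite{MUK}. The linear tool is Friedrichs' theory of symmetric positive systems \cite{Friedrichs}, whose use in nonlinear problems goes back to \cite{Moser,Kato}.

Section \ref{SecNotations} fixes the notation and recalls the results we use, and Section \ref{SecModel} defines the game. Section \ref{SecPrelim} relates regular equilibria to a symmetric system. Uniqueness is proved in Section \ref{SecUnique} and existence in Section \ref{SecExist}. Section \ref{SecExamples} contains two examples.

\section{Notations and preliminary definitions}\label{SecNotations}

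We write $\R_+=[0,\infty)$, $\nabla$ for the gradient in $x$, and $\dd$ for the differential in all variables. For $n\in\R^d$ we set $P_n=I-n\otimes n$, and for a curve $\gamma$ we set $e_t(\gamma)=\gamma(t)$. Smooth means $C^\infty$. The letter $C$ denotes positive constants which may change from line to line.

Let $\Omega\subset\R^d$ be a domain with smooth, compact, non-empty boundary. Let $\nn$ be its outward unit normal and $\dist$ the distance to $\partial\Omega$. For $y\in\partial\Omega$, set
\[
\Phi_0(r,y)=y-r\nn(y),\qquad \cut(y)=\sup\{r\ge0\mid\dist(\Phi_0(r,y))=r\}\in(0,\infty].
\]
The \emph{cut locus} $\Sigma$ is the set of points $\Phi_0(\cut(y),y)$ with $\cut(y)<\infty$. Recall that $\cut$ is continuous, that $\Sigma$ is closed, and that $\Phi_0$ is a smooth diffeomorphism from $\{0\le r<\cut(y)\}$ onto $\overline\Omega\setminus\Sigma$, with $y$ the only boundary point closest to $\Phi_0(r,y)$ (see, e.g., \cite{LN}). On $\overline\Omega\setminus\Sigma$ we set
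\[
n_0=-\nabla\dist,\qquad S=-\nabla^2\dist,\qquad H=\tr S .
\]
Then $Sn_0=0$. At $\Phi_0(r,y)$, the eigenvalues of $S$ on $n_0^\perp$ are $\kappa_i(y)/(1-r\kappa_i(y))$, where $\kappa_1,\dots,\kappa_{d-1}$ are the principal curvatures of $\partial\Omega$, counted positively for a ball. The largest of these $d-1$ eigenvalues is denoted by $\kappa_{\max}$.

For $z\in\Omega\setminus\Sigma$, we call $\{(t,z+tn_0(z))\mid0\le t\le\dist(z)\}$ a \emph{free segment}. The union of the free segments with $z\in E$ is denoted by $\cT(E)$. The set $\cT_*=\cT(\Omega\setminus\Sigma)$ is relatively open in $\R_+\times\overline\Omega$.

We use the following consequence of the fact that the Brouwer degree depends only on boundary values.

\begin{lemm}\label{LemmDegree}
Let $O$ be a relatively compact open subset of an oriented $d$-manifold. If two $C^1$ maps from $\overline O$ to $\R^d$ agree on $\partial O$ and have positive Jacobians in $O$, then every point outside the image of $\partial O$ has the same number of preimages under both maps.
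\end{lemm}

An operator $\cL=\sum_jA_j\partial_j+B$ is \emph{symmetric} if the matrices $A_j$ are symmetric. Its symbol is $A(\zeta)=\sum_j\zeta_jA_j$. If $A_j,\psi\in C^1$ and $B$ is continuous, we set
\[
\KK_\psi[\cL]=B+B^T-\sum_j\partial_jA_j+A(\dd\psi).
\]
On a manifold with a volume form, this is $\cL+\cL^*+A(\dd\psi)$. On a Lipschitz domain with outward conormal $\zeta$, integration by parts gives, for compactly supported $V\in H^1$,
\begin{equation}\label{Energy}
2\int e^{-\psi}\,V\cdot\cL V=\int e^{-\psi}\,V\cdot\KK_\psi[\cL]V+\int_{\text{boundary}}e^{-\psi}\,V\cdot A(\zeta)V .
\end{equation}
The next theorem is classical \cite{Friedrichs,LP,Tartakoff,Rauch}.

\begin{theo}\label{TheoFriedrichs}
Let $\cL$ be a symmetric operator with smooth coefficients on the closure of a smooth bounded open set, with $A(\zeta)$ invertible on the boundary. Let $\mathsf B$ be a smooth field of subspaces on the boundary such that $A(\zeta)$ is nonnegative on $\mathsf B$ and $\dim\mathsf B$ is the number of positive eigenvalues of $A(\zeta)$. Then, for every integer $j\ge1$, every large enough $\lambda$, and every $F\in H^j$, the equation $(\cL+\lambda)V=F$ has a solution $V\in H^j$ with boundary values in $\mathsf B$.
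\end{theo}

\section{The MFG model}\label{SecModel}

We gather our assumptions here. The first two hold throughout the paper, and the third only where it is mentioned.

\begin{hypo}\label{Hypo}\mbox{}
\begin{enumerate}
\item One has $d\ge2$, and $\Omega\subset\R^d$ is a domain, bounded or not, with smooth, compact, non-empty boundary.
\item One has $g(\rho)=G(\rho^\alpha)$ for $0\le\rho<\rho_{\max}\le\infty$, where $\alpha>0$ and $G$ is smooth on $[0,\rho_{\max}^\alpha)$, with $G(0)=1$, $G>0$, and $G'<0$.
\item\label{HypoCurv} One has $\alpha H>2\kappa_{\max}$ on $\overline\Omega\setminus\Sigma$.
\end{enumerate}
\end{hypo}

If $\Omega$ is uniformly convex, then $H\ge\kappa_{\max}>0$, and the first inequality is strict when $d\ge3$. Hence \ref{HypoCurv} holds if $\alpha>2$, or if $\alpha=2$ and $d\ge3$. In a ball it reduces to $\alpha(d-1)>2$. If $d=2$ and $\Omega$ is the complement of finitely many disjoint uniformly convex compact sets, then $H=\kappa_{\max}<0$ and \ref{HypoCurv} reduces to $\alpha<2$. We set $f(\rho)=\rho g(\rho)$.

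Given a speed limit $k:\R_+\times\overline\Omega\to(0,1]$, a Lipschitz curve $\gamma$ in $\overline\Omega$ is \emph{admissible} if $|\dot\gamma(t)|\le k(t,\gamma(t))$ for almost every $t$. The \emph{value function} $\varphi(t,x)$ is the infimum of the durations that admissible curves starting from $x$ at time $t$ need to reach $\partial\Omega$. An admissible curve is \emph{optimal} if it attains this infimum and then stays at its exit point. The following definition is the local version of that of \cite{MS}; we do not normalize the total mass.

\begin{defi}\label{DefiEquilibrium}
An \emph{equilibrium} with initial condition $\rho_0$ consists of a finite measure $Q$ on $C(\R_+,\overline\Omega)$ and a Borel function $\rho\ge0$ on $\R_+\times\overline\Omega$, with $\sup\rho<\rho_{\max}$, such that
\begin{enumerate}
\item ${e_0}_\#Q=\rho_0\,\dd x$, and the restriction of ${e_t}_\#Q$ to $\Omega$ is $\rho(t,\cdot)\,\dd x$ for every $t\ge0$;
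\item $Q$-almost every curve is optimal, from time $0$, for the speed limit $k=g(\rho)$.
\end{enumerate}
It is \emph{regular} if $\rho^{\alpha/2}\in C^1(\R_+\times\overline\Omega)$ and $\rho^\alpha\in C^2(\R_+\times\overline\Omega)$.
\end{defi}

For a regular equilibrium we identify $\rho_0$ with $\rho(0,\cdot)$. If $\alpha\ge2$, every equilibrium with a $C^2$ density is regular.

\begin{defi}
A \emph{positive classical solution} of \eqref{MFG} on a relatively open set $\cO\subset\R_+\times\overline\Omega$ is a pair $\rho\in C^1(\cO)$, $\varphi\in C^2(\cO)$, with $0<\rho<\rho_{\max}$, $\varphi\ge0$, and $\nabla\varphi\ne0$, which satisfies \eqref{MFG} pointwise on $\cO$.
\end{defi}

\section{Preliminary study of regular equilibria}\label{SecPrelim}

\subsection{A symmetric system for the density and the direction}

Our unknown is $U=(c,n)\in\R\times\R^d$, where $c$ stands for $\rho^{\alpha/2}$ and $n$ for the direction of motion. Define the following smooth functions of $c$:
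\[
k=G(c^2),\qquad v=G(c^2)+\alpha c^2G'(c^2),\qquad\beta=-\frac{4G'(c^2)}{\alpha G(c^2)},\qquad\sigma=-2cG'(c^2).
\]
Then $v=f'(\rho)$, $\beta>0$, and $k-v=\alpha|G'(c^2)|c^2$. Let $D=\partial_t+k\,n\cdot\nabla$. For a constant $\mu\ge0$, consider
\begin{equation}\label{Syst}
\left\{
\begin{aligned}
&\beta\,(\partial_tc+v\,n\cdot\nabla c)+\sigma\tr(P_n\nabla n)=0,&\qquad&c(0,\cdot)=c_0,\\
&-Dn+\sigma P_n\nabla c+\tfrac\mu2(|n|^2-1)n=0,&&n=\nn\ \text{ on }\R_+\times\partial\Omega,
\end{aligned}
\right.
\end{equation}
with $c_0=\rho_0^{\alpha/2}$. If $|n|\equiv1$, the two equations are equivalent to
\begin{equation}\label{SystPlain}
Dc+\tfrac\alpha2\,c\diverg(kn)=0,\qquad Dn=-P_n\nabla k .
\end{equation}
Where $c>0$, the first one is the continuity equation for $\rho=c^{2/\alpha}$. The second one is the Eulerian form of the equation for optimal controls found in \cite[Section 4.3]{MS}. The vacuum state $U_0=(0,n_0)$ solves \eqref{Syst} on $\cT_*$ with $c_0=0$.

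A positive classical solution of \eqref{MFG} gives a $C^1$ solution of \eqref{Syst} with $n=-\nabla\varphi/|\nabla\varphi|$. Indeed, $u=t+\varphi$ satisfies
\begin{equation}\label{Arrival}
\nabla u=-|\nabla u|\,n\neq0,\qquad\partial_tu=k|\nabla u|,
\end{equation}
and differentiation gives $D\nabla u=|\nabla u|\nabla k$, hence $Dn=-P_n\nabla k$.

We write the equations in \eqref{Syst} as $\cN(U)=\sum_jA_j(U)\partial_jU+b(U)=0$. The symbol at a covector $(\xi_0,\xi)\in\R\times\R^d$ is the symmetric matrix
\[
A(U;\xi_0,\xi)=\begin{pmatrix}\beta(\xi_0+v\,n\cdot\xi)&\sigma(P_n\xi)^T\\ \sigma P_n\xi&-(\xi_0+k\,n\cdot\xi)I\end{pmatrix}.
\]
Three of its values are essential. One has
\begin{equation}\label{BoundaryMatrices}
A(U;\dd t)=\diag(\beta,-I),\qquad A(U;0,\nn)=\diag(\beta v,-kI)\quad\text{if }n=\nn,
\end{equation}
and, if $u$ satisfies \eqref{Arrival},
\begin{equation}\label{Key}
A(U;\dd u)=\diag\bigl(\beta(k-v)|\nabla u|,\,0\bigr)\ge0 .
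\end{equation}

\begin{lemm}\label{LemmArrival}
Let $U$ be a $C^j$ solution of \eqref{Syst}, $j\ge1$, on a relatively open set $\cO\subset\R_+\times\overline\Omega$. Assume that every forward integral curve of $D$ reaches $\partial\Omega$ without leaving $\cO$, and let $u(t,x)$ be the time at which the curve through $(t,x)$ does so. Then $|n|=1$, $u\in C^j(\cO)$, and \eqref{Arrival} holds.
\end{lemm}

\begin{proof}
Multiplying the second equation by $2n$ gives
\[
D(|n|^2-1)=(\mu|n|^2-2\sigma\,n\cdot\nabla c)(|n|^2-1).
\]
Since $|n|=1$ at the exit, $|n|=1$ everywhere. The function $u$ is $C^j$ because $D$ is transversal to the exit, and $Du=0$. Along an integral curve, $\xi=\nabla u$ therefore solves the adjoint variational equation $\dot\xi=-(n\cdot\xi)\nabla k-k(\nabla n)^T\xi$. Using $\dot n=-P_n\nabla k$ and $(\nabla n)^Tn=0$, we find that $\xi^\perp=P_n\xi$ solves
\[
\dot\xi^\perp=-kP_n(\nabla n)^T\xi^\perp+(\nabla k\cdot\xi^\perp)\,n .
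\]
At the exit $u=t$, so that $\xi=-\nn/k$ and $\xi^\perp=0$. By linearity, $\xi^\perp=0$ and $\xi\neq0$ along the whole curve. Thus $\xi=-|\xi|n$ by continuity, and $Du=0$ gives $\partial_tu=k|\nabla u|$.
\end{proof}

\begin{lemm}\label{LemmVerif}
Let $K\subset\Omega\setminus\Sigma$ be compact, and let $U\in C^2(\cT_*)$ solve \eqref{Syst} with $c_0\ge0$ and $U=U_0$ outside $\cT(K)$. Then $c\ge0$, and $\rho=c^{2/\alpha}$, extended by zero, is the density of a regular equilibrium whose value function is $C^2$ on $\cT_*$.
\end{lemm}

\begin{proof}
The free segments outside $\cT(K)$ are integral curves of $D$, so the compact set $\cT(K)$ is invariant. Since $D$ points outwards at the exit, every integral curve goes from $\{t=0\}$ to the exit, and Lemma \ref{LemmArrival} applies. Let $Q$ be the image of $\rho_0\,\dd x$ under the flow of $kn$ stopped at $\partial\Omega$. By the first equation in \eqref{SystPlain}, $c\ge0$ and the product of $\rho$ with the Jacobian of the flow is constant in time. This gives Definition \ref{DefiEquilibrium}(a).

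On $\cT_*\setminus\cT(K)$ one has $u=t+\dist(x)$, and we extend $u$ to $\R_+\times\overline\Omega$ by this formula. Then $u$ is nondecreasing along admissible curves: on $\cT_*$ because $\partial_tu=k|\nabla u|$, and outside $\cT(K)$ because $k=1$. As $u=t$ at the exit, no admissible curve from $(t,x)$ exits before time $u(t,x)$. Hence the integral curves of $D$ are optimal, and $\varphi=u-t$ on $\cT_*$.
\end{proof}

\subsection{Structure of regular equilibria}

We now prove a converse. Its main point is that a regular crowd, however dense, occupies exactly the region of space-time that it would occupy without congestion.

\begin{prop}\label{PropStructure}
Let $(Q,\rho)$ be a regular equilibrium such that $K=\spt\rho_0$ is a compact subset of $\Omega\setminus\Sigma$, and let $c=\rho^{\alpha/2}$. Then
\[
\{\rho>0\}=\cT(\{\rho_0>0\}).
\]
There exists $n\in C^1(\cT_*,\mathbb S^{d-1})$ such that $U=(c,n)$ satisfies the assumptions of Lemma \ref{LemmArrival} on $\cT_*$, and $Q$ is the image of $\rho_0\,\dd x$ under the stopped flow of $kn$. At the points of $\cT_*$ where $c=0$, one has $U=U_0$ and $\dd U=\dd U_0$. If $c$ is smooth, so is $n$.
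\end{prop}

\begin{proof}
Extend $k=g(\rho)$ to a bounded positive $C^2$ function on $\R\times\R^d$. For $p=(s,y)\in(0,\infty)\times\partial\Omega$, let $(X,N)(\cdot,p)$ solve
\[
\dot X=k(t,X)N,\qquad\dot N=-P_N\nabla k(t,X),\qquad(X,N)(s,p)=(y,\nn(y)).
\]
These functions are $C^1$ in $(t,p)$. Let $J(t,p)$ be the Jacobian of $X(t,\cdot)$, with the orientation for which $J(s,p)=k(p)$. When $k\equiv1$, one gets $X_0(t,p)=\Phi_0(s-t,y)$ and $N_0(t,p)=\nn(y)$.

We use three facts from \cite[Sections 4.1 and 4.3]{MS}, which apply since only a bounded region of space-time is involved. The value function is continuous. By the Pontryagin Maximum Principle, an optimal curve that exits at time $s$ and at the point $y$ coincides with $X(\cdot,(s,y))$ until then. Two optimal curves starting at time $0$ that meet in $\Omega$ at a positive time coincide, because their concatenation is optimal and hence $C^1$.

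We also use the following observation. At an interior zero of the nonnegative $C^1$ function $c$, one has $\dd c=0$, so $c^2$ vanishes there together with its first and second derivatives. Suppose that $c$ vanishes along $X(\cdot,p)$, or along $X_0(\cdot,p)$, on an interval $[t_1,s]$ with $t_1<s$, the curve lying in $\Omega$ before time $s$. Then $k=1$, $\nabla k=0$, and $\nabla^2k=0$ along it. The differential equations and their variational equations give
\begin{equation}\label{FreeJet}
(X,N)=(X_0,N_0)\quad\text{and}\quad\dd(X,N)=\dd(X_0,N_0)\qquad\text{on }[t_1,s]\times\{p\}.
\end{equation}

\emph{Step 1: conservation of mass.} Let $\pi$ be the distribution of the exit time and exit point under $Q$. Its support is compact, since $\inf g(\rho)>0$. For $p\in\spt\pi$, the curve $X(\cdot,p)$ starts in $K$ and is optimal, by continuity of $\varphi$; in particular it lies in $\Omega$ before time $s$. The measure $\rho(t,\cdot)\,\dd x$ is the image of $\pi|_{\{s>t\}}$ under $X(t,\cdot)$, and therefore
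\begin{equation}\label{Support}
\spt\rho\subset\{(t,X(t,p))\mid p\in\spt\pi,\ 0\le t\le s\}.
\end{equation}
For $t>0$, the map $X(t,\cdot)$ is injective on $\spt\pi\cap\{s>t\}$. By the area formula, $\pi$ has density $\rho(t,X(t,p))|J(t,p)|$ on this set. The densities obtained from two values of $t$ agree $\pi$-almost everywhere where both are defined, hence on $\spt\pi$ by continuity. Letting $t\to s$ identifies their common value:
\begin{equation}\label{Mass}
\rho(t,X(t,p))\,|J(t,p)|=f(\rho(p))\qquad\text{for }p\in\spt\pi,\ 0\le t\le s .
\end{equation}
Let $O=\{p\mid\rho(p)>0\}$. By \eqref{Support}, $O\subset\spt\pi$. Thus $\pi=f(\rho(p))\,\dd p$ and $\spt\pi=\overline O$. For $p\in O$, both $\rho(t,X(t,p))$ and $J(t,p)$ are positive on $[0,s]$.

\emph{Step 2: the boundary of the crowd moves freely.} Let $p=(s,y)\in\partial O$. By \eqref{Mass}, $\rho(t,X(t,p))=0$ whenever $J(t,p)\ne0$, and in particular for $t$ close to $s$. Let $[t_1,s]\subset[0,s]$ be the largest interval on which it vanishes. The matrix $\partial_p(X-X_0)$ is $C^1$ in $t$ and vanishes on $[t_1,s]$ by \eqref{FreeJet}, so it is $o(|t-t_1|)$. The singular values of $\partial_pX_0$ are $1$ and $|1-(s-t)\kappa_i(y)|$, which are at least $|t-t_1|/C$ near $t_1$. Hence $J(t,p)\ne0$ for $t\ne t_1$ close to $t_1$, which forces $t_1=0$. Thus $X(\cdot,p)=X_0(\cdot,p)$ on $[0,s]$, and $\rho$ vanishes along this curve.

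We claim that $s\kappa_i(y)\le1$ for all $i$. Otherwise, there are $\varepsilon>0$ and points $y'\in\partial\Omega$ with $h=|y'-y|\to0$ and $|y'-\Phi_0(p)|\le s-\varepsilon h^2$. The curve going straight from $\Phi_0(p)$ towards $y'$ with speed $1-\varepsilon h^2/(2s)$ stays within $O(h)$ of $X(t,p)$, where $k\ge1-o(h^2)$. For small $h$ it is admissible and meets $\partial\Omega$ before time $s$, contradicting optimality. This proves the claim.

For every $(s,y)\in O$ there is $s'>s$ with $(s',y)\in\partial O$. The claim therefore shows that $\Phi_0$ has a positive Jacobian on $O$.

\emph{Step 3: one has $s<\cut(y)$ on $\overline O$.} The maps $\Phi=X(0,\cdot)$ and $\Phi_0$ agree on $\partial O$, and $\Phi(\overline O)\subset K$. By Lemma \ref{LemmDegree}, $\Phi_0(\overline O)\subset K$. Since $K\cap\Sigma=\emptyset$, the set $\overline O$ does not meet $\{s=\cut(y)\}$. Hence $O_-=O\cap\{s<\cut(y)\}$ satisfies $\partial O_-\subset\partial O$, and $O\setminus O_-$ is open.

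We next show that
\begin{equation}\label{EmptySegments}
\rho(t,X_0(t,p))=0\quad\text{for }0\le t\le s,\qquad\text{if }p\notin O\text{ and }s<\cut(y).
\end{equation}
For $p\in\partial O$ this is Step 2. If $p\notin\overline O$, the endpoint $p$ of the free segment is not in $\spt\rho$. Suppose that the segment meets $\spt\rho$, and let $(t_1,x_1)$ be the last point where it does. The rest of the segment is admissible and leads at unit speed to the only boundary point closest to $x_1$. It is thus the only optimal curve from $(t_1,x_1)$. By \eqref{Support}, $p\in\overline O$, a contradiction.

By \eqref{EmptySegments} at $t=0$, one has $\{\rho_0>0\}\subset\Phi_0(O_-)$. As $\rho_0$ vanishes on $\Phi_0(\partial O_-)$, Lemma \ref{LemmDegree} gives $\{\rho_0>0\}\subset\Phi(O_-)$. Then, by \eqref{Mass},
\[
\pi(O_-)=\int_{O_-}\rho_0(\Phi(p))J(0,p)\,\dd p\ge\int_\Omega\rho_0\,\dd x=\pi(O).
\]
Since $\pi$ has a positive density on $O$, we conclude that $O=O_-$.

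\emph{Step 4: the field of directions.} Fix $t\ge0$ and let $O_t=O\cap\{s>t\}$. The maps $X(t,\cdot)$ and $X_0(t,\cdot)$ have positive Jacobians on $O_t$ and agree on $\partial O_t$. The second one is injective on $\overline{O_t}$. The first one sends $O_t$ into $\Omega\cap\{\rho(t,\cdot)>0\}$ and $\partial O_t$ outside this set. By Lemma \ref{LemmDegree}, $X(t,\cdot)$ is a bijection from $O_t$ onto $X_0(t,O_t)$. For $p\notin O$ with $s<\cut(y)$, \eqref{EmptySegments} shows that \eqref{FreeJet} holds with $t_1=0$.

It follows that $(t,p)\mapsto(t,X(t,p))$ is a bijection from $\{0\le t\le s<\cut(y)\}$ onto $\cT_*$. It has a positive Jacobian and agrees with $(t,X_0(t,p))$ outside a compact set, so it is a $C^1$ diffeomorphism. By \eqref{Support} and Steps 1 and 2, $\{\rho>0\}$ is the image of $\{p\in O\}$. This image is $\cT(\Phi_0(O))$, and $\Phi_0(O)=\{\rho_0>0\}$.

Define $n(t,X(t,p))=N(t,p)$. Then $Dn=-P_n\nabla k$. The first equation in \eqref{SystPlain} follows from \eqref{Mass} where $c>0$, and from $\dd c=0$ where $c=0$. The remaining assertions follow from \eqref{FreeJet} and from the construction.
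\end{proof}

\section{Uniqueness of equilibria}\label{SecUnique}

This section proves two uniqueness results. The first one is global and allows vacuum.

\begin{theo}\label{TheoUnique}
Assume Hypothesis \ref{Hypo}\ref{HypoCurv}, and let $\rho_0$ have compact support in $\Omega\setminus\Sigma$. If a regular equilibrium with initial condition $\rho_0$ satisfies $f'(\rho)\ge0$ on $\R_+\times\partial\Omega$, then it is the only regular equilibrium with this initial condition.

If moreover $H>0$ on $\partial\Omega$, then every regular equilibrium with initial condition $\rho_0$ satisfies $f'(\rho)>0$ on $\R_+\times\partial\Omega$, so that there is at most one.
\end{theo}

The second one needs no curvature condition. It says that the agents who leave before a given time are not affected by the others.

\begin{theo}\label{TheoCausal}
Let $(\rho_1,\varphi_1)$ and $(\rho_2,\varphi_2)$ be positive classical solutions of \eqref{MFG} on $\cO$, possibly with different initial conditions. Let $s>0$ and assume that $\cO_s=\{t+\varphi_1\le s\}$ is a compact subset of $\cO$. Assume also that $\rho_1=\rho_2$ on $\cO_s\cap\{t=0\}$ and that $f'(\rho_1)\ge0$ on $\cO_s\cap(\R_+\times\partial\Omega)$. Then the two solutions coincide on $\{t+\varphi_1<s\}$.
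\end{theo}

\subsection{The equation for the difference}

Let $U_1,U_2$ be $C^1$ solutions of \eqref{Syst}. Their difference $V=(a,\nu)=U_1-U_2$ solves
\begin{equation}\label{Difference}
\cL V:=\sum_jA_j(U_1)\partial_jV+BV=0,
\end{equation}
where the continuous matrix $B$ is defined by
\[
BW=\int_0^1\Bigl[\sum_j\bigl(A_j'(U_2+\theta V)W\bigr)\partial_jU_2+b'(U_2+\theta V)W\Bigr]\dd\theta .
\]
By \eqref{BoundaryMatrices}, the boundary integrand in \eqref{Energy} is a positive multiple of
\begin{equation}\label{Dissipative}
|\nu|^2\quad\text{at }t=0,\text{ wherever }a=0,\qquad\qquad\beta(c_1)v(c_1)a^2\quad\text{at the exit.}
\end{equation}
It is therefore nonnegative if the initial conditions agree and $f'(\rho_1)\ge0$ at the exit.

\begin{proof}[Proof of Theorem \ref{TheoCausal}]
Let $u_i=t+\varphi_i$ and $\Psi=u_1-\delta t$. By \eqref{BoundaryMatrices} and \eqref{Key},
\[
A(U_1;\dd\Psi)=\diag\bigl(\beta((k-v)|\nabla u_1|-\delta),\ \delta I\bigr),
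\]
which is positive definite on $\cO_s$ for small $\delta>0$. Hence $\KK_{\Lambda\Psi}[\cL]>0$ on $\cO_s$ for large $\Lambda$. Let $\chi\ge0$ be a nonincreasing $C^1$ function which is positive exactly on $(-\infty,(1-\delta)s)$. Since $\Psi\ge(1-\delta)u_1$, the function $W=\chi(\Psi)V$ is supported in $\cO_s$. Moreover,
\[
W\cdot\cL W=\chi(\Psi)\chi'(\Psi)\,V\cdot A(U_1;\dd\Psi)V\le0 .
\]
By \eqref{Energy} and \eqref{Dissipative}, $W=0$. Letting $\delta\to0$ gives $U_1=U_2$ on $\{u_1<s\}$. The integral curves of $D$ in this set stay in the compact set $\cO_s$, so they reach the exit. Both $u_1$ and $u_2$ are constant along them and equal to $t$ at the exit, whence $u_1=u_2$.
\end{proof}

\subsection{Weights in the presence of vacuum}\label{SecWeights}

When $c=0$ one has $k=v$, and no covector makes $A(U;\cdot)$ positive definite. We combine two weights: one acts where $c>0$, and the other uses the curvature to act where $c=0$.

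Let $K\subset\Omega\setminus\Sigma$ be compact. Let $E\subset\Omega\setminus\Sigma$ be the closure of a smooth bounded open set containing $K$.

\begin{lemm}\label{LemmTime}
Let $U$ be given by Proposition \ref{PropStructure}, with $\spt\rho_0\subset K$. There is $\Psi\in C^1(\cT(E))$, constant on each free segment outside $\cT(K)$, such that $A(U;\dd\Psi)\ge c^2I$.
\end{lemm}

\begin{proof}
Let $u$ be given by Lemma \ref{LemmArrival}, and let $\hat c(t,x)$ be the value of $c$ at the point where the integral curve of $D$ through $(t,x)$ exits. Then $\hat c\in C^1$ and $D\hat c=0$. By \eqref{SystPlain}, $|Dc|\le Cc$, so that $c/C\le\hat c\le Cc$. The function $\chi=t\hat c^2$ thus satisfies $D\chi=\hat c^2$ and $|\nabla\chi|\le Cc$. Recall that $k-v$ is comparable to $c^2$ and that $|\sigma|\le Cc$. For $V=(a,\nu)$ and $L>0$, we obtain from \eqref{Key}
\begin{align*}
V\cdot A(U;\dd(Lu-\chi))V
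&=\beta\bigl[(k-v)(L|\nabla u|+n\cdot\nabla\chi)-\hat c^2\bigr]a^2-2\sigma a\,\nu\cdot P_n\nabla\chi+\hat c^2|\nu|^2\\
&\ge c^2\bigl[(L/C-C)a^2-C|a||\nu|+|\nu|^2/C\bigr],
\end{align*}
with $C$ independent of $L$. Choose $L$ so that the last bracket is positive definite, and let $\Psi$ be a large multiple of $Lu-\chi$.
\end{proof}

On $\cT(E)$ we use the coordinates $(\tau,z)\in[0,1]\times E$ given by
\begin{equation}\label{FreeCoordinates}
t=\tau\,\dist(z),\qquad x=z+t\,n_0(z),
\end{equation}
and the volume form $\dd\tau\,\dd z$. The initial time is $\{\tau=0\}$, the exit is $\{\tau=1\}$, and $\partial_\tau=\dist(z)(\partial_t+n_0\cdot\nabla)$. Since $k'(0)=0$ and $\sigma'(0)=\alpha\beta(0)/2$, the linearization of $\dist(z)\cN$ at $U_0$ is
\[
\cL_0=\diag(\beta(0),-I)\,\partial_\tau+B_0,\qquad B_0=\dist(z)\diag\bigl(\tfrac\alpha2\beta(0)H,\ -S+\mu\,n_0\otimes n_0\bigr).
\]

\begin{lemm}\label{LemmVacuum}
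Under Hypothesis \ref{Hypo}\ref{HypoCurv}, there are $\mu\ge0$ and a smooth function $\psi_0$ such that $\KK_{\psi_0}[\cL_0]>0$ on $[0,1]\times E$.
\end{lemm}

\begin{proof}
Choose a smooth function $\omega$ with $2\kappa_{\max}<\omega<\alpha H$, then $\mu\ge0$ with $\omega+2\mu>0$, and $\psi_0$ with $\partial_\tau\psi_0=-\dist(z)\omega$. Then
\[
\KK_{\psi_0}[\cL_0]=\dist(z)\diag\bigl(\beta(0)(\alpha H-\omega),\ \omega I-2S+2\mu\,n_0\otimes n_0\bigr)>0.\qedhere
\]
\end{proof}

We use this value of $\mu$ in \eqref{Syst} whenever Hypothesis \ref{Hypo}\ref{HypoCurv} is assumed. The choice does not affect solutions with $|n|=1$.

\begin{proof}[Proof of Theorem \ref{TheoUnique}]
Let $K=\spt\rho_0$. Let $U_1,U_2$ be associated by Proposition \ref{PropStructure} with two regular equilibria, the first of which satisfies $f'(\rho_1)\ge0$ at the exit. They have the same vacuum set $\cV\subset\cT(E)$, on which $U_i=U_0$ and $\dd U_i=\dd U_0$.

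Let $\cL$ be the operator in \eqref{Difference}, multiplied by $\dist(z)$. On $\cV$, its coefficients and the first derivatives of its principal coefficients are those of $\cL_0$. By Lemma \ref{LemmVacuum}, the continuous matrix $\KK_{\psi_0}[\cL]$ is positive definite on a neighborhood of $\cV$. Outside this neighborhood, $c_1$ is bounded below. If $\Psi$ is given by Lemma \ref{LemmTime} for $U_1$, we get, for large $\Lambda$,
\[
\KK_{\psi_0+\Lambda\Psi}[\cL]\ge\KK_{\psi_0}[\cL]+\Lambda\,\dist(z)\,c_1^2\,I>0\qquad\text{on }[0,1]\times E .
\]
The difference $V=U_1-U_2$ vanishes on $[0,1]\times\partial E$, and the other boundary terms in \eqref{Energy} are nonnegative by \eqref{Dissipative}. Hence $V=0$, and the equilibria coincide by Proposition \ref{PropStructure}.

Assume now that $H>0$ on $\partial\Omega$. One has $v(0)=1$; if $v$ has no positive zero there is nothing to prove, and otherwise let $c_*$ be the first one. At the exit $n=\nn$, so that $\tr(P_n\nabla n)$ is the tangential divergence of $\nn$, which equals $H$. Fix $y\in\partial\Omega$ and recall that $c(0,y)=0$. At a first time when $c(t,y)=c_*$ we would have $\partial_tc\ge0$, whereas \eqref{Syst} gives $\beta\partial_tc=-\sigma H<0$. Hence $c<c_*$ and $f'(\rho)>0$ at the exit.
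\end{proof}

\section{Existence of equilibria}\label{SecExist}

Fix an integer $m>(d+5)/2$, so that $H^m\subset C^2$ in dimension $d+1$. Our existence results are the following.

\begin{theo}\label{TheoExist}
Assume Hypothesis \ref{Hypo}\ref{HypoCurv}, and let $K\subset\Omega\setminus\Sigma$ be compact. Let $\bar\rho$ be the density of a regular equilibrium such that $\bar\rho^{\alpha/2}$ is smooth, $\spt\bar\rho_0\subset K$, and $f'(\bar\rho)>0$ on $\R_+\times\partial\Omega$; the choice $\bar\rho=0$ is always allowed. There exist $\delta_0,C>0$ with the following property. If $\rho_0\ge0$ is supported in $K$ and
\[
\delta:=\bigl\|\rho_0^{\alpha/2}-\bar\rho_0^{\alpha/2}\bigr\|_{H^{m+1}(\Omega)}\le\delta_0,
\]
then there is exactly one regular equilibrium with initial condition $\rho_0$. Its value function is $C^2$ near $\spt\rho$, and
\[
\bigl\|\rho^{\alpha/2}-\bar\rho^{\alpha/2}\bigr\|_{H^m((0,\infty)\times\Omega)}\le C\delta .
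\]
\end{theo}

\begin{theo}\label{TheoLocal}
Let $\rho_0$ be smooth in a neighborhood of $\partial\Omega$ in $\overline\Omega$, with $0<\rho_0<\rho_{\max}$ and $f'(\rho_0)>0$ on $\partial\Omega$. Then \eqref{MFG} has a positive classical solution $(\rho,\varphi)$ on a neighborhood $\cO$ of $\{0\}\times\partial\Omega$, and any two such solutions coincide near that set. For small $s>0$, the set $\cO_s=\{t+\varphi\le s\}$ is compact, and $\rho\mathbf 1_{\cO_s}$ is the density of an equilibrium with initial condition $\rho_0\mathbf 1_{\{\varphi(0,\cdot)\le s\}}$.
\end{theo}

Both theorems follow from one perturbation result, which we prove first.

\subsection{Symmetric positive systems on a slab}

Let $M$ be a $d$-dimensional torus or the product of a circle with $\partial\Omega$, and let $\cS=[0,1]\times M$, with first coordinate $\tau$. In both cases $M$ embeds as a hypersurface of $\R^{d+1}$. Thus $\cS$ is diffeomorphic to the closure of a smooth bounded open set, and Theorem \ref{TheoFriedrichs} applies on $\cS$.

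Fix smooth vector fields $Z_1,\dots,Z_l$ on $M$ that span its tangent spaces. We write $\|\cdot\|_j$ for the norm of $H^j(\cS)$; for a differential operator, it denotes the norm of the coefficients. For $V=(a,\nu):\cS\to\R\times\R^d$, the boundary conditions are
\begin{equation}\label{BC}
a=0\ \text{ at }\tau=0,\qquad\nu=0\ \text{ at }\tau=1 .
\end{equation}
Let $\cA=A_0\partial_\tau+\sum_{i=1}^lA_iZ_i$ have smooth symmetric coefficients, and let $\cV\subset\cS$ be a compact set, possibly empty. We assume:
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} on $\partial\cS$, one has $A_0=\diag(a_+,-a_-I)$ with $a_\pm>0$;
\item\label{S2} on $\cV$, $A_0$ is invertible, $\dd A_0=0$, and $A_i=0$, $\dd A_i=0$ for $i\ge1$.
\end{enumerate}
Estimating derivatives usually requires $\KK_\psi$ to be large. The point of the next result is that mere positivity suffices on $\cV$, whatever the value of $m$.

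\begin{prop}\label{PropLinear}
There is a continuous function $e\ge0$ on $\cS$, which vanishes on $\cV$ and depends only on $\cA$, $\cV$, and $m$, with the following property. Let $\cL=\cA+B$ with $B$ smooth, and assume that $\KK_\psi[\cL]>eI$ on $\cS$ for some $\psi\in C^1(\cS)$. Then there are $\eta,C>0$ such that, for every $\cE=E_0\partial_\tau+\sum_iE_iZ_i$ with symmetric coefficients and $\|\cE\|_m\le\eta$, and for every $F\in H^m$, the equation $(\cL+\cE)V=F$ has a unique solution $V\in H^m$ satisfying \eqref{BC}, and $\|V\|_m\le C\|F\|_m$. Moreover, $\|V\|_0\le C\|(\cL+\cE)V\|_0$ for every $V\in H^1$ satisfying \eqref{BC}.
\end{prop}

\begin{proof}
\emph{Step 1: commutators.} The compact set $\{\det A_0=0\}$ is disjoint from $\partial\cS\cup\cV$. Choose a smooth function $\chi$ equal to $1$ near it and to $0$ near $\partial\cS\cup\cV$, and set $Z_0=\chi\partial_\tau$. For $1\le j\le m$, let $Z^w$ run over the words of length $j$ in $Z_0,\dots,Z_l$. These operators preserve \eqref{BC}. Set
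\[
[V]_j^2=\sum_w|Z^wV|^2,\qquad\mathcal R_j=|\partial^{\le j-1}V|+|\partial^{\le j-1}\cA V|,
\]
where $\partial^{\le j}$ denotes all derivatives of order at most $j$. We have the pointwise bound
\begin{equation}\label{Recover}
|\partial^{\le j}V|\le C([V]_j+\mathcal R_j).
\end{equation}
This is clear in the interior of $\{\chi=1\}$. Elsewhere $A_0$ is uniformly invertible, and one uses $\partial_\tau V=A_0^{-1}(\cA V-\sum_{i\ge1}A_iZ_iV)$ and induction on the number of derivatives in $\tau$.

By \ref{S2}, the coefficients of the first-order operators $[Z_i,\cA]$, $0\le i\le l$, vanish on $\cV$. Hence $[Z^w,\cA]$ has order $j$, and its principal coefficients vanish on $\cV$. Together with \eqref{Recover}, this gives a continuous function $e\ge0$, vanishing on $\cV$, such that for all $1\le j\le m$
\begin{equation}\label{Commutator}
2\sum_w|Z^wV|\,\bigl|[Z^w,\cA]V\bigr|\le e\,[V]_j^2+C\,[V]_j\mathcal R_j .
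\end{equation}

\emph{Step 2: a priori estimates.} Let $\lambda\ge0$ and $\mathcal M=\cL+\cE+\lambda$. If $\eta$ is small, then $\KK_\psi[\mathcal M]\ge(e+\varepsilon)I$ for some $\varepsilon>0$ independent of $\cE$ and $\lambda$. Also, by \ref{S1}, the boundary conditions \eqref{BC} satisfy the assumptions of Theorem \ref{TheoFriedrichs} for $\mathcal M$. Hence \eqref{Energy} gives $\|V\|_0\le C\|\mathcal MV\|_0$ for $V\in H^1$ satisfying \eqref{BC}.

Let now $V\in H^{m+1}$ satisfy \eqref{BC}, and set $F=\mathcal MV$. As $m-1>(d+1)/2$, the product estimates in Sobolev spaces give
\[
\|\cE V\|_{j-1}+\bigl\|[Z^w,\cE]V\bigr\|_0\le C\eta\|V\|_j .
\]
Since $\cA V=F-(B+\lambda)V-\cE V$, it follows that $\|\mathcal R_j\|_0\le C\Theta_j$, where
\[
\Theta_j=\|F\|_j+(1+\lambda)\|V\|_{j-1}+\eta\|V\|_j .
\]
Apply \eqref{Energy} to $Z^wV$, which solves $\mathcal MZ^wV=Z^wF-[Z^w,\cA+B+\cE]V$, and sum over $w$. The term $e[V]_j^2$ in \eqref{Commutator} is absorbed pointwise by $\KK_\psi[\mathcal M]$, and we obtain $\|[V]_j\|_0\le C\Theta_j$. By \eqref{Recover}, $\|V\|_j\le C\Theta_j$, with $C$ independent of $\cE$, $\eta$, and $\lambda$. We fix $\eta$ with $C\eta\le1/2$. Induction on $j$ then gives
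\begin{equation}\label{APriori}
\|V\|_m\le C(1+\lambda)^m\|(\cL+\cE+\lambda)V\|_m .
\end{equation}

\emph{Step 3: existence.} Suppose first that $\cE$ is smooth. Let $T$ be the closure in $H^m$ of the operator $\cL+\cE$ defined on the functions of $H^{m+1}$ satisfying \eqref{BC}. Then \eqref{APriori} holds on the domain of $T$, so that $T+\lambda$ has closed range. By Theorem \ref{TheoFriedrichs}, the range of $T+\lambda_1$ contains $H^{m+1}$ for some $\lambda_1\ge0$, and so $T+\lambda_1$ is onto. Since \eqref{APriori} is uniform for $\lambda\in[0,\lambda_1]$, the method of continuity shows that $T$ is onto.

In general, approximate $\cE$ in $H^m$ by smooth symmetric operators of norm at most $\eta$. The corresponding solutions are bounded in $H^m$ by \eqref{APriori} with $\lambda=0$, and a weak limit solves the problem. Uniqueness follows from the $L^2$ estimate.
\end{proof}

\begin{coro}\label{CoroFixedPoint}
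Let $\cL$ be as in Proposition \ref{PropLinear}. There is $\eta>0$ with the following property. Let $R>0$, and let $\mathcal B$ be the set of all $V\in H^m$ satisfying \eqref{BC} and $\|V\|_m\le R$. Suppose that symmetric operators $\cE(V)$ as above and functions $F(V)$ satisfy, for $V,V'\in\mathcal B$,
\begin{gather*}
\|\cE(V)\|_m\le\eta,\qquad\|F(V)\|_m\le\eta R,\\
R\,\|\cE(V)-\cE(V')\|_0+\|F(V)-F(V')\|_0\le\eta\|V-V'\|_0 .
\end{gather*}
Then the iterates of $V\mapsto(\cL+\cE(V))^{-1}F(V)$ starting from $0$ converge in $L^2$ to a solution $V\in\mathcal B$ of $(\cL+\cE(V))V=F(V)$.
\end{coro}

\begin{proof}
For small $\eta$, the map sends $\mathcal B$ into itself. If $W,W'$ are the images of $V,V'$, then
\[
(\cL+\cE(V))(W-W')=F(V)-F(V')-(\cE(V)-\cE(V'))W' .
\]
Since $\|W'\|_{C^1}\le CR$, we get $\|W-W'\|_0\le C\eta\|V-V'\|_0$. The map is thus a contraction of $\mathcal B$, which is closed in $L^2$.
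\end{proof}

\subsection{Crowds with compact support}

\begin{proof}[Proof of Theorem \ref{TheoExist}]
Let $\bar U=(\bar c,\bar n)$ be the smooth solution of \eqref{Syst} given by Proposition \ref{PropStructure}. Take $E$ and the coordinates \eqref{FreeCoordinates} as in Section \ref{SecWeights}, and let $\cL$ be the linearization of $\dist(z)\cN$ at $\bar U$. For $z\notin K$ one has $\cL=\cL_0$.

We regard $E$ as a subset of a large torus $M$. Let $\theta:M\to[0,1]$ be smooth, supported in the interior of $E$, and equal to $1$ near $K$. We modify and extend $\cL$ by setting
\begin{equation}\label{Extension}
\cL=\diag(\beta(0),-I)\,\partial_\tau+\theta B_0+(1-\theta)I\qquad\text{for }z\in M\setminus K .
\end{equation}
This defines a symmetric operator with smooth coefficients on $\cS$. Extend $\bar c$ by zero and let $\cV=\{\bar c=0\}$. Condition \ref{S1} follows from \eqref{BoundaryMatrices} and from $f'(\bar\rho)>0$ at the exit. Condition \ref{S2} holds because $\bar U=U_0$ and $\dd\bar U=\dd U_0$ where $\bar c=0$. Let $e$ be given by Proposition \ref{PropLinear}.

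Take $\Psi$ and $\psi_0$ from Lemmas \ref{LemmTime} and \ref{LemmVacuum}. On $\cV$,
\[
\KK_{\theta\psi_0}[\cL]-eI=\theta\,\KK_{\psi_0}[\cL_0]+2(1-\theta)I>0 .
\]
The symbol of $\cL$ at $\dd(\theta\Psi)$ is at least $\dist(z)\bar c^2I$ for $z\in K$, and it vanishes for $z\notin K$. By compactness, $\KK_{\theta(\psi_0+\Lambda\Psi)}[\cL]>eI$ on $\cS$ for large $\Lambda$. Hence Corollary \ref{CoroFixedPoint} applies to $\cL$.

Near $[0,1]\times K$, Taylor's formula gives
\[
\dist(z)\cN(\bar U+W)=\cL W+\mathcal G(W)W+\mathcal Q(W).
\]
Here $\mathcal G(W)$ is a symmetric first-order operator whose coefficients are smooth functions of $(\tau,z,W)$ vanishing at $W=0$, and $\mathcal Q(W)$ is a smooth function of $(\tau,z,W)$ vanishing to second order at $W=0$. Both are defined for $z\in E$. We look for $U=\bar U+h+V$, where $h(\tau,z)=(c_0(z)-\bar c_0(z),0)$ and $V$ satisfies \eqref{BC}. Set
\[
\cE(V)=\theta\,\mathcal G(h+V),\qquad F(V)=-\cL h-\cE(V)h-\theta\,\mathcal Q(h+V).
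\]
We may assume $\delta>0$. One has $\|h\|_{m+1}\le C\delta$. If $\delta\le R$ and $R$ is small, then on $\mathcal B$
\[
\|\cE(V)\|_m\le CR,\qquad\|F(V)\|_m\le C\delta+CR^2,
\]
and $\cE$ and $F$ are Lipschitz in $L^2$ with constants $C$ and $CR$, respectively. The assumptions of Corollary \ref{CoroFixedPoint} hold if $R$ is a large fixed multiple of $\delta$ and $\delta_0$ is small. We obtain a solution with $\|V\|_m\le C\delta$.

All the iterates vanish for $z\notin K$. Indeed, if one of them does, then the next one solves $\cL V=0$ there. By \eqref{Extension}, this is a pair of uncoupled linear ordinary differential equations for $a$ and $\nu$, and \eqref{BC} forces $V=0$.

Therefore $U$, extended by $U_0$, is a $C^2$ solution of \eqref{Syst} on $\cT_*$ which equals $U_0$ outside $\cT(K)$. Lemma \ref{LemmVerif} provides the equilibrium, and the estimate follows from $\|h+V\|_m\le C\delta$. For small $\delta_0$ one has $f'(\rho)>0$ at the exit, so uniqueness follows from Theorem \ref{TheoUnique}.
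\end{proof}

\subsection{Crowds touching the exit}

\begin{proof}[Proof of Theorem \ref{TheoLocal}]
Take $\mu=0$, use the coordinates $x=\Phi_0(r,y)$, and extend $c_0$ smoothly to small $r<0$. Let $k_*,v_*,\beta_*$ be the values of $k,v,\beta$ at $c_0(y)$, so that $0<v_*<k_*<1$. At $t=r=0$ and $U=(c_0(y),\nn(y))$, the part of $\cN$ containing derivatives in $t$ and $r$ is
\[
\cL_*=\diag\bigl(\beta_*(\partial_t-v_*\partial_r),\ -(\partial_t-k_*\partial_r)I\bigr).
\]

\emph{Step 1: an approximate solution.} Let $q\ge3$ be an integer to be chosen. We construct $\sum_{j=0}^qU^{(j)}$, where $U^{(0)}=(c_0(y),\nn(y))$ and $U^{(j)}$ is a homogeneous polynomial of degree $j$ in $(t,r)$ with coefficients smooth in $y$. The terms of degree $j-1$ in the Taylor expansion of $\cN$ vanish if $\cL_*U^{(j)}$ equals a homogeneous polynomial determined by $U^{(0)},\dots,U^{(j-1)}$. These are transport equations with constant coefficients in $(t,r)$. We solve the first one with the Taylor term of degree $j$ of $c_0$ as datum at $t=0$, and the second one with datum $0$ at $r=0$.

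Adding the Taylor remainder of $c_0$ to the first component, we obtain a smooth function $\widetilde U$. It satisfies the initial and exit conditions in \eqref{Syst}, and $\cN(\widetilde U)$ vanishes to order $q$ at $t=r=0$.

\emph{Step 2: the correction.} Let $w(y)=(k_*+v_*)/2$, and introduce
\[
\ell=t+r/w,\qquad\tau=t/\ell\in[0,1].
\]
Then $\ell\partial_t=(1-\tau)\partial_\tau+\ell\partial_\ell$ and $\ell\partial_r=(\ell\partial_\ell-\tau\partial_\tau)/w$. Derivatives in $y$ at fixed $(t,r)$ are smooth combinations of $\partial_\tau$, $\ell\partial_\ell$, and derivatives in $y$ at fixed $(\tau,\ell)$. In particular $\ell\cL_*=A_0\partial_\tau+A_1\ell\partial_\ell$, with
\begin{align*}
A_0&=\diag\bigl(\beta_*(1-\tau+\tau v_*/w),\ -(1-\tau+\tau k_*/w)I\bigr),\\
A_1&=\diag\bigl(\beta_*(1-v_*/w),\ (k_*/w-1)I\bigr)>0 .
\end{align*}
For $U=\widetilde U+\ell^qV$, the equation $\ell^{1-q}\cN(U)=0$ takes the form
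\begin{equation}\label{Fuchs}
A_0\partial_\tau V+A_1\ell\partial_\ell V+qA_1V+\ell\,\mathcal G(V)V=\ell\,\mathcal Q(V).
\end{equation}
Here $\mathcal G(V)$ is a combination of $\partial_\tau$, $\ell\partial_\ell$, and derivatives in $y$, with symmetric coefficients. These coefficients and $\mathcal Q$ are smooth functions of $(\tau,\ell,y,V)$ for bounded $V$ and small $|\ell|$.

Let $\phi$ be a smooth function on the circle $\R/4\mathbb Z$ with $\phi(\vartheta)=\vartheta$ for $|\vartheta|\le1$. In \eqref{Fuchs}, replace $\ell\partial_\ell$ by $\phi\partial_\vartheta$ and every other occurrence of $\ell$ by $\varepsilon\phi(\vartheta)$. This gives an equation on $\cS=[0,1]\times(\R/4\mathbb Z)\times\partial\Omega$, which is equivalent to \eqref{Fuchs} for $\ell=\varepsilon\vartheta\in[0,\varepsilon]$.

The operator $\cA=A_0\partial_\tau+A_1\phi\partial_\vartheta$ satisfies \ref{S1} and depends neither on $q$ nor on $\varepsilon$. Take $\cV=\emptyset$ and $\psi=0$. Since $A_1>0$, we can fix $q$ so large that $\KK_0[\cA+qA_1]>eI$. The remaining terms carry a factor $\varepsilon$, so Corollary \ref{CoroFixedPoint} applies with $R=1$ for small $\varepsilon$. It gives a solution $V\in C^2(\cS)$ satisfying \eqref{BC}. Each derivative in $(t,x)$ costs at most a factor $\ell^{-1}$, and $q\ge3$. Thus $U$ is a $C^2$ solution of \eqref{Syst} on $\cO=\{\ell<\varepsilon\}$.

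\emph{Step 3: conclusion.} At $t=r=0$ one has $D\ell=1-k_*/w<0$. Restricting the solution to a smaller $\varepsilon$, we may assume that $c>0$, $v>0$, and $D\ell<0$ on $\cO$. Forward integral curves of $D$ then stay in a compact part of $\cO$ and reach the exit. By Lemma \ref{LemmArrival}, $\rho=c^{2/\alpha}$ and $\varphi=u-t$ form a positive classical solution. Since $u\ge t+r\ge\ell\min w$, the sets $\cO_s$ are compact for small $s$ and shrink to $\{0\}\times\partial\Omega$ as $s\to0$. Uniqueness follows from Theorem \ref{TheoCausal}.

Finally, $\cO_s$ is a union of integral curves going from $\{t=0\}$ to the exit. Hence the stopped flow of $kn$ transports $\rho_0\mathbf 1_{\{\varphi(0,\cdot)\le s\}}$ to $\rho\mathbf 1_{\cO_s}$. The function $\min(u,s)$, extended by $s$ outside $\cO_s$, is continuous and equals $\min(t,s)$ at the exit. By \eqref{Arrival}, it is nondecreasing along the curves that are admissible for $g(\rho\mathbf 1_{\cO_s})$. The integral curves in $\cO_s$ are therefore optimal.
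\end{proof}

\section{Examples}\label{SecExamples}

Let $\Omega$ be the unit ball and assume $\alpha(d-1)>2$, so that $\Sigma=\{0\}$ and Hypothesis \ref{Hypo}\ref{HypoCurv} holds. If $n=n_0$ and $c$ depends only on $t$ and $r=1-|x|$, then \eqref{Syst} reduces to a scalar equation, whose characteristics solve
\[
\dot r=-v(c),\qquad\dot c=-\frac{\alpha(d-1)}{2(1-r)}\,c\,k(c).
\]
Along the characteristic starting from $(r_0,c_0(r_0))$, one has
\begin{equation}\label{Crossing}
\frac{\partial r}{\partial r_0}=1+O(t)-t\,c_0'(r_0)\bigl(v'(c_0(r_0))+O(t)\bigr),
\end{equation}
where the remainders are locally uniform in $(r_0,c_0(r_0))$ and do not involve $c_0'$.

\subsection{Equilibria with large densities}

Let $\rho^*>0$ be such that $f'>0$ on $[0,\rho^*]$. Let $\phi\ge0$ be smooth and compactly supported in $(1,2)$, with maximum $1$, and set
\[
c_0(r)=(\rho^*)^{\alpha/2}\,\phi\bigl(\varepsilon\log(1/r)\bigr).
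\]
Along characteristics $c$ is nonnegative and nonincreasing, so they exit at a time $t\le Cr_0$. On the support of $c_0$ one has $r_0(1+|c_0'(r_0)|)\le C\varepsilon$. For small $\varepsilon$, \eqref{Crossing} shows that characteristics do not cross before they exit. By Lemma \ref{LemmVerif}, we obtain an equilibrium with $c$ smooth, $\max\rho_0=\rho^*$, and $f'(\rho)>0$. Theorem \ref{TheoExist} then gives a unique regular equilibrium for all nearby data, radial or not. It thus reaches every density below the first zero of $f'$.

\subsection{Data without a regular equilibrium}

If $\rho_0$ is radial and compactly supported in $\Omega\setminus\{0\}$, a regular equilibrium is unique by Theorem \ref{TheoUnique}. Its density is therefore radial, and its optimal curves are radial lines. Hence $c$ is a $C^1$ solution of the scalar equation, and $\partial r/\partial r_0$ stays positive.

Now $v'(c)<0$ for small $c>0$. Fix $r_0\in(0,1)$ and such a value of $c_0(r_0)$, and take $-c_0'(r_0)$ large. By \eqref{Crossing}, $\partial r/\partial r_0$ vanishes before the characteristic exits. There are thus smooth initial densities, arbitrarily small in $L^\infty$, that have no regular equilibrium. In particular, the Sobolev norm in Theorem \ref{TheoExist} cannot be replaced by the uniform norm.

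\end{document}
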